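# Sharp Filtering Rates and the Limits of Spatial Consistency for Reaction–Diffusion SPDEs Observed via Moving Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szalankiewicz, Martinez-Torres and Stannat showed that the filter of an SPDE computed from photon counts in $M$ pixels approaches, as the pixels shrink, the filter computed from exact photon positions. We determine how far such a statement can be made uniform in the photon flux $N$. Our signal solves a reaction–diffusion equation on a cube, with a smooth bounded reaction term and additive noise whose trace-class covariance $Q$ is diagonal with power-law eigenvalues. The intensity is $N$ times a smooth, bounded, nondegenerate increasing function of the local concentration. Pixels may have any shape and may be changed arbitrarily fast, with feedback. We find the order of the least time-averaged mean-square error for all $N$ and $M$. Its ratio to the error of the exact-position filter tends to $1$ as $M\to\infty$, uniformly in $N$, if and only if $\operatorname{tr}Q^{1/3}<\infty$. In that case one scanning pixel already attains the optimal rate. With fixed pixels the ratio is unbounded in $N$ for every $M$. In total variation, no choice of pixels gives uniformity.

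## 1 Introduction

A fluorescence microscope observes the concentration of a protein through the photons it emits, and assigns each photon to one of finitely many pixels. Motivated by recordings of actin waves, Szalankiewicz, Martinez-Torres and Stannat [1] formulated this as a filtering problem. In the version studied here, the concentration on $D=[0,1]^d$ solves

$$dX(t)=\big(\Delta X(t)+F(X(t))\big)\,dt+dW(t),\qquad X(0)=0,\qquad t\in[0,1],\tag{S}$$

where $W$ is a $Q$-Wiener process. Given $X$, the photons form a Poisson process $Y$ on $[0,1]\times D$ with intensity

$$N\,g(X(t,x))\,dt\,dx.\tag{O}$$

In [1, Section 4], the filter based on a fixed partition is shown to converge in total variation to the filter based on $Y$. For Lipschitz intensities the error is linear in the pixel diameter, and a further bound covers the case where only some pixels are observed. The constants grow exponentially with the number of photons. Yet in the simulations of [1, Section 5.1], coarse grids give nearly the same mean-square error as fine ones.

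We ask whether a number of pixels that does not grow with $N$ can be almost as good as $Y$ itself. Since the instrument behind [1] is a scanning microscope, we allow the observed pixels to change over time.

Our hypotheses are Assumptions 1 and 2 below. In brief, $F$ and $g$ are smooth and bounded, $g$ is bounded away from zero, and $g'$ is positive and decays at most exponentially. The covariance $Q$ is diagonal in the cosine basis, with eigenvalues of order $|k|^{-2\alpha}$ for some $\alpha>d/2$. Put $s=\alpha+1-d/2$.

Let $R_M(N)$ be the least time-averaged mean-square error achievable with $M$ moving pixels, and let $R_\infty(N)$ be the error of the filter based on $Y$. We prove that

$$R_M(N)\asymp R_\infty(N)+R_1(NM),\tag{1.1}$$

with the orders below. The last column gives the order of $M$ that is necessary and sufficient for $R_M(N)\lesssim R_\infty(N)$.

| Noise | $R_\infty(N)$ | $R_1(N)$ | Pixels needed |
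|---|---|---|---|
| $d/2<\alpha<d$ | $N^{-s/(\alpha+2)}$ | $N^{-s/(s+d+1)}$ | $N^{d/(2\alpha+4)}$ |
| $\alpha=d$ | $N^{-1/2}\log N$ | $N^{-s/(s+d+1)}$ | $N^{d/(2d+4)}(\log N)^{-(3d+4)/(d+2)}$ |
| $d<\alpha<3d/2$ | $N^{-1/2}$ | $N^{-s/(s+d+1)}$ | $N^{(3d-2\alpha)/(4s)}$ |
| $\alpha=3d/2$ | $N^{-1/2}$ | $N^{-1/2}(\log N)^{3/2}$ | $(\log N)^3$ |
| $\alpha>3d/2$ | $N^{-1/2}$ | $N^{-1/2}$ | $1$ |

The lower bound holds for all pixel shapes and all feedback rules. The upper bound uses a deterministic periodic scan of dyadic cubes, with no limit on the switching speed.

The last row is the case $\operatorname{tr}Q^{1/3}<\infty$. There we also identify the limit of $\sqrt N R_\infty(N)$ and show that $R_M/R_\infty\to1$ uniformly in $N$. This uniformity fails in the other rows. It also fails, for every $\alpha$, if the pixels are fixed or if the filters are compared in total variation.

The cube root has a simple explanation. A mode with noise variance $q_k$ that receives information at rate $n_k$ is tracked with squared error about $\sqrt{q_k/n_k}$. One pixel supplies $\sum_k n_k\lesssim N$, and the best allocation is $n_k\propto q_k^{1/3}$.

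Filtering with point processes goes back to Snyder [2] and Brémaud [3]. The closest counterpart of (1.1) concerns a time-independent density of smoothness $s$ on $[0,1]$, with each of $n$ samples reduced to one of $M$ symbols. Barnes, Han and Özgür [4] and Acharya, Canonne, Singh and Tyagi [5] found the minimax risk $n^{-2s/(2s+1)}+(nM)^{-s/(s+1)}$, so in that problem a bounded $M$ always loses a power of $n$. We take from [4] the idea of bounding the trace of the Fisher information by a multiple of $M$.

For finitely many linear Gaussian systems, Le Ny, Feron and Dahleh [6] bounded all sensor schedules by a convex program and approached the bound by fast periodic switching. We follow the same plan for a nonlinear, infinite-dimensional model with Poisson data. Our other tools are the van Trees inequality on path space [7, 8], Donoho's average interpolation [9], and linearization at high signal-to-noise ratio as in Picard [10]. To our knowledge, the rates above and the cube-root criterion are new.

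Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 constructs the scan that matches them. Section 5 treats uniform consistency, and Section 6 lists what remains open. Regularity estimates are proved in the Appendix.

## 2 Mathematical setting

### 2.1 The signal process

Let $H=L^2(D)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $\Delta$ be the Neumann Laplacian and $(e_k)_{k\in\mathbb N_0^d}$ its orthonormal cosine basis, and put $\mu_k=1+\pi^2|k|^2$. We write $C_b^\infty$ for the functions on $\mathbb R$ that are bounded together with all their derivatives.

**Assumption 1.** $F\in C_b^\infty$, and $Qe_k=q_ke_k$ with $q_k\asymp\mu_k^{-\alpha}$ for some $\alpha>d/2$. ⋄

Thus $Q$ has finite trace, as in [1], and $s>1$. The solution of (S) is continuous and differs from a continuous Gaussian field by at most $\sup|F|$. Fernique's theorem gives

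$$\mathbb E\exp\big(c\sup_{t,x}|X(t,x)|\big)<\infty\qquad\text{for all }c>0.\tag{2.1}$$

For a random field $Z$ on $D$ and $2\le p<\infty$, put

$$\|Z\|_p=\|Z\|_{L^p(\Omega\times D)},\qquad [Z]_p=\sup_x\|Z(x)\|_{L^p(\Omega)},$$

so that $\|Z\|_p\le[Z]_p$. Unless indicated otherwise, implicit constants depend only on $d,Q,F,g$ and $p$.

We extend functions from $D$ to $\mathbb R^d$ by repeated even reflection. Fix a radial Schwartz function $\kappa$ whose Fourier transform is $1$ on the unit ball and $0$ outside the ball of radius $2$. Put $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$ and $Z_\delta=\kappa_\delta*Z$. A family of fields is *$\sigma$-regular* if, for every $p$ and uniformly over the family,

$$[Z]_p\lesssim1,\qquad [Z-Z_\delta]_p\lesssim\delta^\sigma\quad(0<\delta\le1).$$

**Lemma 2.1.** Let $G\in C_b^\infty$, or let $G$ be the identity.

1. The family $G(X(t))$ is $s$-regular, and the family $|t-r|^{-1/2}\big(G(X(t))-G(X(r))\big)$ is $(s-1)$-regular.
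2. If $Z$ is $\sigma$-regular, then $[\nabla^mZ_\delta]_p\lesssim\delta^{\sigma-m}$ for integers $m>\sigma$. If $\sigma>1$, then also $[\nabla Z]_p\lesssim1$ and $[\nabla(Z-Z_\delta)]_p\lesssim\delta^{\sigma-1}$.
3. In $L^p(\Omega;H)$ we have $X(t)-X(r)=W(t)-W(r)+o(|t-r|^{1/2})$, uniformly as $|t-r|\to0$. ⋄

The proof is in the Appendix.

### 2.2 The observation schemes

**Assumption 2.** $g\in C_b^\infty$, $\inf g>0$, and $g'(z)\ge ce^{-C|z|}$ for some $c,C>0$. The flux satisfies $N\ge2$. ⋄

An example is $g=2+\tanh$. Both assumptions are in force from now on.

**Definition 2.2.** An *$M$-pixel scheme* chooses at each time $t$ disjoint Borel sets $K_1(t),\dots,K_M(t)\subset D$ and records the counting processes

$$Y_i(t)=\int_0^t\!\int_D1_{K_i(r)}(x)\,Y(dr,dx).$$

The indicator $1_{K_i(t)}(x)$ is a measurable function of $t$, $x$, an independent random seed, and the record strictly before $t$. The scheme is *fixed* if the sets are deterministic and do not depend on $t$. ⋄

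The sets need not cover $D$. Fixed schemes therefore include both the finite-dimensional and the partial observations of [1]. We regard observation of all of $Y$ as the scheme with $M=\infty$.

Let $\mathcal Y_t$ be generated by the seed and the record up to time $t$. Let $\eta_t$ be the conditional law of $X(t)$ given $\mathcal Y_t$, and $\hat X(t)$ its mean. For $M=\infty$ we write $\eta_t^\infty$ and $\hat X_\infty(t)$. The *risk* of a scheme is

$$\int_0^1\mathbb E|X(t)-\hat X(t)|^2dt=R_\infty(N)+\int_0^1\mathbb E|\hat X(t)-\hat X_\infty(t)|^2dt.$$

Its infimum over all $M$-pixel schemes is $R_M(N)$, and its infimum over the fixed ones is $R_M^{\rm fix}(N)$.

A *replica* of $X(t)$ is a draw $X'$ from $\eta_t$ made with independent randomness. It has the same law as $X(t)$. For every bounded operator $T$ on $H$,

$$\mathbb E|T(X(t)-\hat X(t))|^2=\tfrac12\,\mathbb E|T(X(t)-X')|^2.\tag{2.2}$$

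Extra independent randomness can be included in the seed without changing the filter.

## 3 Lower bounds for finite-dimensional observations

### 3.1 A van Trees formula

Put $b=g'/\sqrt g$, and let $B_r$ be multiplication by $b(X(r))$. Let $\Pi_r$ be the orthogonal projection onto the span of the functions $\sqrt{g(X(r))}\,1_{K_i(r)}$, with $\Pi_r=\mathrm{Id}$ if $M=\infty$. For finite $M$ it has rank at most $M$, and

$$|\Pi_rB_rv|^2=\sum_i\frac{\big(\int_{K_i(r)}g'(X(r))\,v\big)^2}{\int_{K_i(r)}g(X(r))}.\tag{3.1}$$

Null pixels are omitted from all such sums.

Let $U(r,\rho)$ be the evolution family of $\Delta+F'(X(r))$. Its operator norm is bounded by a constant. For a process $u$ that is progressive for the filtration of $W$ and satisfies $\mathbb E\int_0^t|Q^{-1/2}u|^2dr<\infty$, define

$$v(r)=\int_0^rU(r,\rho)u(\rho)\,d\rho,\qquad \mathcal I=\mathbb E\int_0^t\big(|Q^{-1/2}u|^2+N|\Pi_rB_rv|^2\big)\,dr.$$

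**Lemma 3.1.** There is a random variable $S$ with $\mathbb ES^2=\mathcal I$ and the following property. If $\varphi\in H$, $\zeta\in L^2(\mathcal Y_t)$, $\xi=(X(t),\varphi)-\zeta$, and $h\in C^1(\mathbb R)$ has bounded derivative, then

$$\mathbb E[h(\xi)S]=\mathbb E[h'(\xi)(v(t),\varphi)].\tag{3.2}$$

In particular, if $\mathcal I>0$,

$$\mathbb E(X(t)-\hat X(t),\varphi)^2\ge\big(\mathbb E(v(t),\varphi)\big)^2/\mathcal I.\tag{3.3}$$ ⋄

*Proof.* Write $W=Q^{1/2}\tilde W$ with $\tilde W$ cylindrical. Put $S=S_1-S_2$, where

$$S_1=\int_0^t(Q^{-1/2}u,d\tilde W),\qquad S_2=\sum_i\int_0^t\frac{\int_{K_i}g'(X)v}{\int_{K_i}g(X)}\Big(dY_i-N\!\int_{K_i}g(X)\,dx\,dr\Big).$$

Given $W$, the variable $S_2$ is a centred martingale integral. The two isometries and (3.1) give $\mathbb ES^2=\mathcal I$.

Both sides of (3.2) are linear and continuous in $u$. By approximation we may assume that $\zeta$ is bounded and $u=1_A1_{(r_1,r_2]}e_k$, where $r_2\le t$ and $A$ is determined by $W$ up to time $r_1$.

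Let $\mathbb P_0$ be the measure under which $Y$ is a Poisson process of rate $N$, independent of $W$ and the seed. Let $\bar g_i(r)$ be the average of $g(X(r))$ over $K_i(r)$. By the likelihood formula for counting processes [3], the joint law of $W$, the seed and the record has the following density relative to its law under $\mathbb P_0$:

$$Z(X)=\exp\sum_i\Big(\int_0^t\log\bar g_i\,dY_i-N\int_0^t\operatorname{vol}(K_i)(\bar g_i-1)\,dr\Big).$$

Let $X^\theta$ solve (S) with $W$ shifted by $\theta\int_0^\cdot1_{(r_1,r_2]}e_k\,dr$. This shift leaves $A$ unchanged. The Cameron–Martin theorem gives

$$\mathbb E_0\big[1_A\,h\big((X^\theta(t),\varphi)-\zeta\big)Z(X^\theta)\big]=\mathbb E_0\big[1_A\,h(\xi)Z(X)\,e^{\theta S_1-\theta^2(r_2-r_1)/(2q_k)}\big].$$

The derivative $\partial_\theta X^\theta$ has a deterministic bound in supremum norm. Hence $Z(X^\theta)$ and its derivative are at most $C_N^{\,1+n}$, where $n$ is the total number of photons, and we may differentiate under the expectations. On $A$ and at $\theta=0$ we have $\partial_\theta X^\theta=v$ and $\partial_\theta\log Z=S_2$. This proves (3.2).

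For $M=\infty$ the proof is the same, with values at photon positions in place of pixel averages. Finally, (3.3) follows from $h(z)=z$ and the Cauchy–Schwarz inequality. □

### 3.2 Moving pixels

Call $(a_k)$ *admissible* if $0\le a_k\le1$ and $\sum_ka_k\le M$. Define

$$\beta_k(a)=\frac{q_k}{\mu_k+\sqrt{Naq_k}},\qquad \Phi(N,M)=\inf_{(a_k)\text{ admissible}}\ \sum_k\beta_k(a_k).$$

**Theorem 3.2.** For every $M$-pixel scheme, $1\le M\le\infty$, there is an admissible $(a_k)$ with the following property. Write $\beta_k=\beta_k(a_k)$. For all $k$, all $t_*\in(0,1)$, all $c>0$ and all estimates $\zeta(t)\in L^2(\mathcal Y_t)$,

$$\int_{t_*}^1\mathbb P\big(|(X(t),e_k)-\zeta(t)|\le c\sqrt{\beta_k}\big)\,dt\le C(t_*)\,c.\tag{3.4}$$

Consequently $R_M(N)\gtrsim\Phi(N,M)$. ⋄

*Proof.* Set

$$A_k(r)=|\Pi_rB_re_k|^2+\int_0^r|\Pi_rB_rU(r,\rho)F'(X(\rho))e_k|^2d\rho.$$

Each operator applied to $e_k$ here has bounded norm and rank at most $M$. Its squared Hilbert–Schmidt norm is therefore $O(M)$. Thus $A_k\le C_0$ and $\sum_kA_k\le C_0M$ for a constant $C_0$, and the sequence $a_k=C_0^{-1}\mathbb E\int_0^1A_k\,dr$ is admissible.

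Fix $k$ and put $\tau=c_0t_*\beta_k/q_k\le c_0t_*/\mu_k$, where $c_0\le1$ is a small constant. For $t\ge t_*$ choose $u=\tau^{-1}1_{[t-\tau,t]}e_k$. On $[t-\tau,t]$, Duhamel's formula gives

$$v(r)=\chi(r)e_k+\int_{t-\tau}^r\chi(\rho)\,U(r,\rho)F'(X(\rho))e_k\,d\rho,\qquad \chi(r)=\frac1\tau\int_{t-\tau}^re^{-\pi^2|k|^2(r-\rho)}d\rho.$$

Since $0\le\chi\le1$, we have $|\Pi_rB_rv(r)|^2\le2A_k(r)$. Also $(v(t),e_k)\ge e^{-\mu_k\tau}-C\tau\ge1/2$ if $c_0$ is small. By Fubini's theorem,

$$\int_{t_*}^1\mathcal I\,dt\le\frac1{q_k\tau}+2C_0N\tau a_k\lesssim\frac1{t_*\beta_k}.$$

Now apply (3.2) with $h(z)=\delta\arctan(z/\delta)$ and $\delta=c\sqrt{\beta_k}$. We have $h'\ge\frac121_{[-\delta,\delta]}$ and $|h|\le\pi\delta/2$, so $\mathbb P(|\xi|\le\delta)\le2\pi\delta\sqrt{\mathcal I}$. Integration in $t$ proves (3.4).

With $t_*=1/2$ and a small constant $c$, (3.4) yields $\int_0^1\mathbb E(X-\hat X,e_k)^2dt\gtrsim\beta_k$. Summing over $k$ finishes the proof. □

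### 3.3 Fixed pixels

Because $F$ and $g$ are nonlinear, a fixed pixel does carry information about structure inside it. The next bound limits that information.

**Theorem 3.3.** For every finite $M$,

$$R_M^{\rm fix}(N)\gtrsim\min\Big\{M^{-2s/d},\ \big(NM^{2s/d}\big)^{-2s/(4s+d+2)}\Big\}.$$ ⋄

*Proof.* Let $H_\nu$ be the span of the $e_k$ with $|k|_\infty<\nu$. Note that $Z_{1/\nu}\in H_\nu$ for every field $Z$. Put

$$\nu=\Big\lceil\max\big\{(2M)^{1/d},\,(NM^{2s/d})^{1/(4s+d+2)}\big\}\Big\rceil,\qquad \ell=\lfloor\nu/(2M)^{1/d}\rfloor\ge1.$$

Consider the elements of $H_\nu$ that are orthogonal to $1_{K_i}H_\ell$ for every $i$. They form a space of dimension at least $\nu^d-M\ell^d\ge\nu^d/2$. Let $\varphi$ be a unit vector in this space.

Take $t\ge1/2$, $\tau=c_0\nu^{-2}$ with $c_0$ small, and $\chi(r)=(r-t+\tau)_+/\tau$. Choose

$$u=\chi'\varphi-\chi\Delta\varphi-\chi\,F'(X)_{1/\nu}\,\varphi.$$

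Then $u\in H_{2\nu}$ and $|u|\lesssim\nu^2$, so $\int_0^t|Q^{-1/2}u|^2dr\lesssim\nu^{2\alpha+2}$. Moreover $v=\chi\varphi+w$, where

$$w(r)=\int_{t-\tau}^r\chi(\rho)\,U(r,\rho)\big(F'(X(\rho))-F'(X(\rho))_{1/\nu}\big)\varphi\,d\rho.$$

Hence $(v(t),\varphi)\ge1-C\tau\ge1/2$, and Lemma 2.1 gives $\mathbb E|w(r)|^2\lesssim\nu^{-2s}$.

By the choice of $\varphi$, we may replace $g'(X)$ by $g'(X)-g'(X)_{1/\ell}$ in formula (3.1) for $|\Pi_rB_r\varphi|^2$. The Cauchy–Schwarz inequality on each pixel then gives $\mathbb E|\Pi_rB_r\varphi|^2\lesssim\ell^{-2s}$. Altogether,

$$\mathcal I\lesssim\nu^{2\alpha+2}+N\nu^{-2}\ell^{-2s}\lesssim\nu^{2\alpha+2},$$

where we used $\ell\gtrsim\nu M^{-1/d}$ and $2\alpha+4+2s=4s+d+2$.

Apply (3.3) and sum over an orthonormal basis of the space. This gives $\mathbb E|X(t)-\hat X(t)|^2\gtrsim\nu^{d-2\alpha-2}=\nu^{-2s}$ for all $t\ge1/2$. □

## 4 Multiscale scanning and sharp error bounds

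### 4.1 Reconstruction from cell averages

Let $\mathcal K_j$ be the partition of $D$ into dyadic cubes of side $2^{-j}$, and let $E_j$ be averaging over its cells. Fix an integer $m>s$.

Following [9], define $I_jZ$ on a cell $K\in\mathcal K_j$ as the unique polynomial of degree less than $m$ in each variable that has the same averages as $Z$ on the $m^d$ cells $K+2^{-j}\{0,\dots,m-1\}^d$. The operators $I_j$ are local and uniformly bounded on $L^p$. They reproduce such polynomials and satisfy $I_jE_j=I_j$ and $E_jI_j=E_j$.

Put $T_0=I_0$ and $T_j=I_j-I_{j-1}$. Then $T_jE_j=T_j$ and $E_{j-1}T_j=0$, with the convention $E_{-1}=0$. If $Z$ is $\sigma$-regular with $\sigma\le s$, local polynomial approximation with $\delta=2^{-j}$ gives

$$\|Z-I_jZ\|_p+\|T_jZ\|_p\lesssim2^{-j\sigma},\tag{4.1}$$

because $\|Z-I_jZ\|_p\lesssim\|Z-Z_\delta\|_p+\delta^m\|\nabla^mZ_\delta\|_p$.

**Lemma 4.1.** If each $z_j$ is a random field in the range of $T_j$, then

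$$\|z_j-E_iz_j\|_p\lesssim\min\{1,2^{j-i}\}\|z_j\|_p,\qquad \Big\|\sum_jz_j\Big\|_p^2\lesssim\sum_j\|z_j\|_p^2.$$ ⋄

*Proof.* The first bound holds because $z_j$ is a polynomial of bounded degree on each cell of $\mathcal K_j$. For the second, write $z_j=\sum_{l\ge0}z_{j,l}$ with $z_{j,l}=(E_{j+l}-E_{j+l-1})z_j$. Then $\|z_{j,l}\|_p\lesssim2^{-l}\|z_j\|_p$.

For fixed $l$, the sequence $(z_{j,l})_j$ consists of martingale differences on $\Omega\times D$. Burkholder's inequality gives $\|\sum_jz_{j,l}\|_p^2\lesssim\sum_j\|z_{j,l}\|_p^2$. Take square roots and sum over $l$. □

### 4.2 Periodic scans

Consider a deterministic scheme with period $1/N$. We say it has *duty cycles* $(\bar a_j)$ if every cell of $\mathcal K_j$ is a union of pixels during at least a fraction $\bar a_j$ of each period. Put

$$\omega_j=\min\big\{2^{-2js},\ 2^{j(d-\alpha)}(N\bar a_j)^{-1/2}\big\}.$$

Call level $j$ *active* if the second entry is strictly smaller than the first. This forces $2^{j(\alpha+2)}<\sqrt N$, so only finitely many levels are active.

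**Lemma 4.2.** For such a scheme, every $t\in[0,1]$ and a replica $X'$ of $X(t)$,

$$\|X(t)-X'\|_p^2\lesssim\sum_j\omega_j,\qquad \|(\mathrm{Id}-E_i)(X(t)-X')\|_2\lesssim\sum_j\min\{1,2^{j-i}\}\sqrt{\omega_j}.$$ ⋄

*Proof.* Write $f=g(X)$. We first construct $\mathcal Y_t$-measurable fields $\hat f_j$ such that

$$z_j=T_j(f(t)-\hat f_j)\quad\text{satisfies}\quad\|z_j\|_p^2\lesssim\omega_j.\tag{4.2}$$

For an inactive level, take $\hat f_j=0$ and use (4.1). For an active level, put $\tau=2^{j\alpha}(N\bar a_j)^{-1/2}$. Then

$$N^{-1/2}\le\tau\le4^{-j},\qquad \omega_j=2^{-2j(s-1)}\tau=\frac{2^{jd}}{N\bar a_j\tau}\in[1/N,1].$$

By Lemma 2.1 and (4.1),

$$\|T_j(f(t)-f(r))\|_p^2\lesssim2^{-2j(s-1)}|t-r|\lesssim\omega_j\qquad\text{if }|t-r|\le3\tau.\tag{4.3}$$

If $t<3\tau$, we can therefore take $\hat f_j=g(0)$.

Otherwise, use the window formed by the last $\lceil N\tau\rceil$ complete periods before $t$. It lies in $[t-3\tau,t]$. For each $K\in\mathcal K_j$, select a fraction $\bar a_j$ of each period during which $K$ is a union of pixels. On $K$, let $\hat f_j$ be the number of photons seen in $K$ at the selected times of the window, divided by $N\operatorname{vol}(K)$ times their total duration. There are three sources of error.

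- Given $X$, the count is Poisson with mean of order $1/\omega_j\ge1$. So $\hat f_j$ differs from its conditional mean by $O(\sqrt{\omega_j})$ in $[\cdot]_p$.
- Within a period, $[f(r)-f(r')]_p\lesssim N^{-1/2}\le\sqrt{\omega_j}$. So the conditional mean differs from the window average of $E_jf$ by $O(\sqrt{\omega_j})$.
- By (4.3), applying $T_j$ to that window average gives $T_jf(t)$ up to $O(\sqrt{\omega_j})$ in $\|\cdot\|_p$.

This proves (4.2).

Put $\hat f=\sum_jT_j\hat f_j$, $z=f(t)-\hat f=\sum_jz_j$ and $z'=g(X')-\hat f$. The fields $z$ and $z'$ have the same law, and

$$X(t)-X'=w\,(z-z'),\qquad \frac1w=\int_0^1g'\big(X'+\theta(X(t)-X')\big)\,d\theta.$$

Assumption 2 and (2.1) give $\|w\|_p\lesssim1$ for every $p$. Hölder's inequality and Lemma 4.1 now prove the first claim.

Since $|\nabla w|\lesssim w^2(|\nabla X(t)|+|\nabla X'|)$ pointwise, we also have $\|w-E_iw\|_4\lesssim2^{-i}$. Compare $w(z-z')$ with the piecewise constant field $E_iw\cdot E_i(z-z')$. This gives

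$$\|(\mathrm{Id}-E_i)(X(t)-X')\|_2\lesssim2^{-i}\|z\|_4+\|z-E_iz\|_4,$$

and Lemma 4.1 yields the second claim. □

### 4.3 The optimal error

**Theorem 4.3.** Uniformly in $N\ge2$ and $1\le M\le\infty$, we have $R_M(N)\asymp\Phi(N,M)$. For finite $M$, this order is attained by a deterministic periodic scheme whose pixels are dyadic cubes. ⋄

*Proof.* The lower bound is Theorem 3.2. For the upper bound, let $M<\infty$ and let $(a_k)$ be admissible.

Let $\bar a_j$ be the mean of $a_k$ over the shell $2^{j-1}\le|k|_\infty<2^j$, where the shell for $j=0$ is $\{0\}$. Each shell has at least $2^{jd}/2$ elements, so $\sum_j2^{jd}\bar a_j\le2M$. On a shell, $q_k\asymp2^{-2j\alpha}$ and $\mu_k\asymp4^j$. Since $\beta_k(a)$ is convex in $a$, Jensen's inequality gives $\sum_j\omega_j\lesssim\sum_k\beta_k(a_k)$.

Let $j_0$ be the largest integer with $2^{j_0d}\le M$. During the first half of each period, use the grid $\mathcal K_{j_0}$. For each active $j>j_0$, divide $\mathcal K_j$ into at most $2\cdot2^{jd}/M$ groups of at most $M$ cells. Observe each group for a fraction $\bar a_j/8$ of the period. These fractions sum to at most $1/2$.

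Every active level now has duty cycle at least $\bar a_j/8$. Lemma 4.2 and (2.2) bound the risk by $C\sum_j\omega_j$.

The case $M=\infty$ follows because $R_\infty\le R_M$ and $\Phi(N,M)\to\Phi(N,\infty)$ as $M\to\infty$. □

**Corollary 4.4.** Relation (1.1) and the table in Section 1 hold. ⋄

*Proof.* Dropping either constraint on $(a_k)$ shows that $\Phi(N,M)\ge\max\{\Phi(N,\infty),\Phi(NM,1)\}$. Conversely, $\beta_k(a\wedge1)\le\beta_k(a)+\beta_k(1)$ shows that $\Phi(N,M)\le\Phi(N,\infty)+\Phi(NM,1)$. This proves (1.1).

Next, $\Phi(N,\infty)\asymp\sum_k\min\{q_k/\mu_k,\sqrt{q_k/N}\}$. Splitting the sum at $|k|=N^{1/(2\alpha+4)}$ gives the column for $R_\infty$.

For $M=1$, put $\nu=N^{1/(2\alpha+4+d)}$ and $\Sigma=\sum_{|k|\le\nu}q_k^{1/3}$. We claim that $\Phi(N,1)\asymp N^{-1/2}\Sigma^{3/2}$.

The choice $a_k=q_k^{1/3}/\Sigma$ for $|k|\le\nu$, and $a_k=0$ otherwise, gives the upper bound. Indeed, the omitted modes contribute $O(\nu^{-2s})$, and $\nu^{-2s}=N^{-1/2}\nu^{3d/2-\alpha}\lesssim N^{-1/2}\Sigma^{3/2}$.

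For the lower bound, put $n_k=Na_k+\mu_k^2/q_k$. Then $\sum_{|k|\le\nu}n_k\lesssim N$ and $\beta_k(a_k)\ge\sqrt{q_k/(2n_k)}$. Hölder's inequality gives

$$\Sigma\le\Big(\sum_{|k|\le\nu}\sqrt{q_k/n_k}\Big)^{2/3}\Big(\sum_{|k|\le\nu}n_k\Big)^{1/3},$$

which proves the claim. Evaluating $\Sigma$ gives the column for $R_1$. The last column is the solution of $R_1(NM)\lesssim R_\infty(N)$. □

## 5 Spatial consistency at high flux

### 5.1 The exact asymptotic constant

For $y\in C(D)$, let $B$ be multiplication by $b(y)$, and put

$$A=(BQB)^{1/2},\qquad P(y)=B^{-1}AB^{-1},\qquad \Gamma=\int_0^1\mathbb E\operatorname{tr}P(X(t))\,dt.$$

The operator $P(y)$ solves the Riccati equation $PB^2P=Q$.

**Theorem 5.1.** If $\alpha>3d/2$, then $0<\Gamma<\infty$ and

$$\lim_{N\to\infty}\sqrt N\,R_\infty(N)=\Gamma=\lim_{M\to\infty}\limsup_{N\to\infty}\sqrt N\,R_M(N).$$ ⋄

*Proof.* Put $\varepsilon=N^{-1/2}$. Fix $t\in(0,1]$, $\varphi\in H$ and $L>0$, and let $t_0=t-L\varepsilon$, which is positive for large $N$.

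*Step 1: two profiles.* For $y\in C(D)$ and $0\le\rho\le L$, define

$$\psi(\rho)=B\,\frac{\cosh((L-\rho)A)}{\cosh(LA)}\,B^{-1}\varphi,\qquad \vartheta(\rho)=B^{-1}\frac{A\sinh((L-\rho)A)}{\cosh(LA)}\,B^{-1}\varphi.$$

They satisfy $\psi'=-B^2\vartheta$, $\vartheta'=-Q\psi$, $\psi(0)=\varphi$ and $\vartheta(L)=0$. Differentiating $(\psi,\vartheta)$ gives

$$J_L(y):=(\varphi,\vartheta(0))=\int_0^L\big((\psi,Q\psi)+|B\vartheta|^2\big)\,d\rho.\tag{5.1}$$

Since $A$ is injective, the spectral theorem gives $J_L(y)\uparrow(\varphi,P(y)\varphi)$ and $\psi(L)\to0$ as $L\to\infty$.

The profiles depend continuously on $y$. Their norms are at most $C\exp(C\sup|y|)\,|\varphi|$, uniformly in $L$ and $\rho$. Together with (2.1), this justifies the passages to the limit under expectations below.

*Step 2: the lower bound.* Take $M=\infty$, $y=X(t_0)$ and $u(r)=1_{[t_0,t]}(r)\,Q\psi((t-r)/\varepsilon)$. Then

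$$\varepsilon^{-1}v(t-\varepsilon\rho)=\int_\rho^LU(t-\varepsilon\rho,t-\varepsilon\rho')\,Q\psi(\rho')\,d\rho'.$$

By strong continuity of $U$, this converges to $\vartheta(\rho)$ evaluated at $y=X(t)$. By (5.1), both $\varepsilon^{-1}\mathbb E(v(t),\varphi)$ and $\varepsilon^{-1}\mathcal I$ converge to $\mathbb EJ_L(X(t))$. Apply (3.3) and let $L\to\infty$ to obtain

$$\liminf_N\varepsilon^{-1}\mathbb E(X(t)-\hat X_\infty(t),\varphi)^2\ge\mathbb E(\varphi,P(X(t))\varphi).$$

Fatou's lemma gives $\liminf_N\sqrt NR_\infty(N)\ge\Gamma$. In particular $\Gamma<\infty$ by Corollary 4.4. Clearly $\Gamma>0$.

*Step 3: the scheme.* Fix $\gamma\in(0,1)$ and an integer $n$, and let $M=2^{nd}$. In each period, of length $\varepsilon^2$, use the grid $\mathcal K_n$ for a fraction $1-\gamma$ of the time. In the remaining time, let one pixel visit the cells of all levels $j$ with $2^j\le N$, with duty cycles $\bar a_j=c\gamma\,2^{-2\alpha j/3}$. This fits into the available time for a small constant $c$, because $\alpha>3d/2$.

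For every $j$, including the levels not visited, $\omega_j\le C_\gamma\,\varepsilon\,2^{-j(2\alpha/3-d)}$. Lemma 4.2 and (2.2) give, at every time $r$ and for a replica $X'$ of $X(r)$,

$$\|X(r)-X'\|_p\le C_{p,\gamma}\sqrt\varepsilon,\qquad \mathbb E|(\mathrm{Id}-E_i)(X(r)-\hat X(r))|^2\le\delta_i\,\varepsilon.\tag{5.2}$$

Here $\delta_i\to0$ as $i\to\infty$, and neither $C_{p,\gamma}$ nor $\delta_i$ depends on $n$, $N$ or $r$.

*Step 4: an estimator of $(X(t),\varphi)$.* Now let $y$ be a replica of $X(t_0)$. Write $\psi_r,\vartheta_r$ for its profiles at $\rho=(t-r)/\varepsilon$. Let $\chi(r)$ equal $1/(1-\gamma)$ while the grid is in use, and $0$ otherwise. Define

$$w_r=E_n\big[(g'/g)(y)\,\vartheta_r\big],\qquad \zeta=(y,\varphi)+\varepsilon\int_{t_0}^t\!\int_D\chi(r)\,w_r(x)\,\big(Y(dr,dx)-Ng(y(x))\,dx\,dr\big).$$

Since $w_r$ is constant on grid cells, $\zeta$ is a function of the record and of independent randomness. Hence its mean-square error is at least that of $(\hat X(t),\varphi)$.

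Let $\mathcal M$ be the last term of $\zeta$ with $g(X(r))$ in place of $g(y)$. Then

$$\zeta-(y,\varphi)=\mathcal M+\frac1\varepsilon\int_{t_0}^t\chi(r)\,\Theta(r)\,dr,\qquad\Theta(r)=\big(w_r,\,g(X(r))-g(y)\big).$$

Put $\Xi(r)=X(r)-y$. By (5.2) and Lemma 2.1, $\|\Xi(r)\|_p=O(\sqrt\varepsilon)$ on $[t_0,t]$. We make three replacements in the last integral. Errors are measured in $L^2(\Omega)$, and constants may depend on $L,\gamma,\varphi$ but not on $n$.

- Replace $\chi$ by $1$. The function $\chi-1$ has mean zero on each period. Also $\Theta=O(\sqrt\varepsilon)$, and $\Theta$ changes by $O(\varepsilon)$ within a period. The error, including the two incomplete periods, is $O(\varepsilon)$.
- Replace $g(X(r))-g(y)$ by $g'(y)\Xi(r)$. The error is $O(\sup_r\|\Xi(r)\|_8^2)=O(\varepsilon)$.
- Replace $w_r$ by $(g'/g)(y)\vartheta_r$. The error is at most
$$C\sqrt\varepsilon\,\sup_\rho\big\|(\mathrm{Id}-E_n)[(g'/g)(y)\vartheta(\rho)]\big\|_{L^4(\Omega;H)}.$$
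Since $y$ has the law of $X(t_0)$, the supremum tends to zero when first $N\to\infty$ and then $n\to\infty$.

What remains is $\varepsilon^{-1}\int_{t_0}^t(B^2\vartheta_r,\Xi(r))\,dr=\int_{t_0}^t(\partial_r\psi_r,\Xi(r))\,dr$. By Lemma 2.1(3), $\Xi(r)=\Xi(t_0)+W(r)-W(t_0)+o(\sqrt\varepsilon)$. Integration by parts gives

$$(X(t),\varphi)-\zeta=(\psi(L),\Xi(t_0))+\int_{t_0}^t(\psi_r,dW(r))-\mathcal M+\mathcal E,\tag{5.3}$$

where $\lim_n\limsup_N\varepsilon^{-1}\mathbb E\mathcal E^2=0$.

*Step 5: the upper bound.* The replica $y$ is independent of the increments of $W$ after $t_0$. Given $W$ and $y$, the photons after $t_0$ form a Poisson process with intensity $Ng(X)$. The two stochastic integrals in (5.3) are therefore orthogonal, and their variances sum to

$$\varepsilon\,\mathbb E\int_0^L(\psi,Q\psi)\,d\rho+\mathbb E\int_{t_0}^t\chi(r)^2\big(w_r^2,\,g(X(r))\big)\,dr.$$

For fixed $n$, the operator $E_n$ is bounded from $H$ to $L^\infty$. So we may replace $g(X(r))$ by $g(y)$ here at cost $o(\varepsilon)$. The mean of $\chi^2$ over a period is $1/(1-\gamma)$. Divide by $\varepsilon$, and let $N\to\infty$ and then $n\to\infty$. By (5.1), the limit is at most $\mathbb EJ_L(X(t))/(1-\gamma)$.

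By (5.2), the first term on the right of (5.3) has norm at most $C_{4,\gamma}\sqrt\varepsilon\,\|\psi(L)\|_{L^4(\Omega;H)}$. Neither this constant nor the scheme depends on $L$. Letting $L\to\infty$ last, we obtain

$$\limsup_n\limsup_N\varepsilon^{-1}\mathbb E(X(t)-\hat X(t),\varphi)^2\le\frac{\mathbb E(\varphi,P(X(t))\varphi)}{1-\gamma}.\tag{5.4}$$

Sum (5.4) over an orthonormal basis of the range of $E_i$, add the second bound in (5.2), and let $i\to\infty$. Since $\varepsilon^{-1}\mathbb E|X(t)-\hat X(t)|^2\le C_\gamma$, the reverse Fatou lemma allows integration in $t$. Thus

$$\lim_M\limsup_N\sqrt NR_M(N)\le\frac\Gamma{1-\gamma}.$$

Let $\gamma\to0$, and combine this with Step 2 and $R_\infty\le R_M$. □

### 5.2 Uniform consistency of the posterior mean

**Corollary 5.2.**

1. If $\operatorname{tr}Q^{1/3}<\infty$, then $\displaystyle\lim_{M\to\infty}\sup_{N\ge2}R_M(N)/R_\infty(N)=1$.
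2. If $\operatorname{tr}Q^{1/3}=\infty$, then $R_M(N)/R_\infty(N)\to\infty$ as $N\to\infty$, for every finite $M$.
3. In both cases, $R_M^{\rm fix}(N)/R_\infty(N)\to\infty$ as $N\to\infty$, for every finite $M$. ⋄

*Proof.* The trace is finite exactly when $\alpha>3d/2$. Part 2 follows from Corollary 4.4. Part 3 follows from that corollary and Theorem 3.3, because $2s/(4s+d+2)$ is smaller than both $1/2$ and $s/(\alpha+2)$.

For part 1, fix $\delta>0$. By Theorem 5.1 and monotonicity in $M$, there are $M_0,N_0$ such that the ratio is at most $1+\delta$ for all $M\ge M_0$ and $N\ge N_0$.

It remains to treat $N\le N_0$. Let $r_n(N)$ be the risk of the fixed grid $\mathcal K_n$. It is nonincreasing in $N$ by thinning, and $r_n(N)\downarrow R_\infty(N)$ as $n\to\infty$ by martingale convergence. For $N'\le N$, the law of $(X,Y)$ at flux $N'$ has density at most $e^{C(N-N')}$ relative to the law at flux $N$. Hence $R_\infty(N')\le e^{C(N-N')}R_\infty(N)$.

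Take a finite mesh of $[2,N_0]$ that starts at $2$ and has spacing at most $\delta$. Choose $n$ so that $r_n\le(1+\delta)R_\infty$ at the mesh points. Then $r_n\le(1+\delta)e^{C\delta}R_\infty$ on the whole interval. □

### 5.3 Total variation

The consistency theorem of [1] concerns the whole posterior distribution. In that form it cannot be uniform in the flux, even with moving pixels.

**Proposition 5.3.** Fix $M<\infty$, and choose any $M$-pixel scheme for each $N$. Then

$$\int_0^1\mathbb E\|\eta_t-\eta_t^\infty\|_{\rm TV}\,dt\longrightarrow1\qquad(N\to\infty).$$ ⋄

*Proof.* Let $a_k$ and $\beta_k$ be as in Theorem 3.2. For a nonempty set $\Lambda$ of modes, put

$$|y|_\Lambda^2=\sum_{k\in\Lambda}(y,e_k)^2,\qquad\beta_\Lambda=\sum_{k\in\Lambda}\beta_k,\qquad \varrho_\Lambda=\frac1{\beta_\Lambda}\int_0^1\mathbb E|X-\hat X_\infty|_\Lambda^2\,dt.$$

We first show that $\inf_\Lambda\varrho_\Lambda\to0$. If $\alpha\le3d/2$, take all modes and use Corollary 4.4.

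If $\alpha>3d/2$, note that $(e_k,Pe_k)\le|B^{-1}e_k|\,|AB^{-1}e_k|=|B^{-1}e_k|\sqrt{q_k}$. The full filter is at least as accurate as any pixel filter, so (5.4) gives, for each fixed $k$,

$$\limsup_N\sqrt N\int_0^1\mathbb E(X-\hat X_\infty,e_k)^2dt\lesssim\sqrt{q_k}.$$

Among any $n$ fixed modes, one has $a_k\le M/n$. For this mode, $\sqrt N\beta_k\ge(1-o(1))\sqrt{q_kn/M}$. Hence $\limsup_N\inf_\Lambda\varrho_\Lambda\lesssim\sqrt{M/n}$, and $n$ is arbitrary.

Now choose $\Lambda=\Lambda(N)$ with $\varrho_\Lambda\to0$. For $c>0$, let

$$\mathcal B_t=\{y:|y-\hat X_\infty(t)|_\Lambda^2\le c^2\beta_\Lambda/8\}.$$

Markov's inequality gives $\int_0^1\mathbb E\eta_t^\infty(\mathcal B_t)\,dt\ge1-8\varrho_\Lambda/c^2$. On the other hand, for a replica $X'$ drawn from $\eta_t$,

$$\mathbb E\big[\eta_t(\mathcal B_t)^2\big]\le\mathbb P\big(|X(t)-X'|_\Lambda^2\le c^2\beta_\Lambda/2\big).$$

On the last event, the modes with $|(X(t)-X',e_k)|\le c\sqrt{\beta_k}$ carry at least half of the weight $\beta_\Lambda$. By (3.4) and Markov's inequality, the integral of this probability over $[t_*,1]$ is at most $2C(t_*)c$. Therefore

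$$\int_0^1\mathbb E\|\eta_t-\eta_t^\infty\|_{\rm TV}\,dt\ge1-\frac{8\varrho_\Lambda}{c^2}-t_*-\sqrt{2C(t_*)c}.$$

Let $N\to\infty$, then $c\to0$, then $t_*\to0$. □

## 6 Outlook

Within our model, a fixed coarse grid cannot remain competitive as the flux grows, whereas a bounded number of moving pixels can if the noise is smooth enough. Our scans repeat $N$ times per unit time and use pixels of many sizes. The lower bounds also apply to instruments with limited speed or a single spot size, but need not be sharp for them.

We do not claim that Theorem 3.3 is sharp, and we have no rate in $M$ for Corollary 5.2(1). The FitzHugh–Nagumo system and the quadratic intensity simulated in [1] lie outside our assumptions.

## Appendix: Regularity of the signal

*Proof of Lemma 2.1.* Convolution with a kernel increases $[\cdot]_p$ by at most a factor equal to the $L^1$ norm of the kernel. In particular, Bernstein's inequality holds for this norm.

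*Derivatives.* If $Z$ is $\sigma$-regular, Bernstein's inequality gives $[\nabla^i(Z_\delta-Z_{2\delta})]_p\lesssim\delta^{\sigma-i}$. Summing over dyadic scales proves part 2. It also gives, for an integer $m>\sigma$,

$$[\nabla^iZ_\delta]_p\lesssim\delta^{(\sigma-m)i/m},\qquad1\le i\le m.\tag{A.1}$$

*Composition.* Let $Z$ be a vector of $\sigma$-regular fields, and let $G$ be smooth with all derivatives of polynomial growth. Hölder's inequality gives $[G(Z)-G(Z_\delta)]_p\lesssim\delta^\sigma$. The chain rule and (A.1) give $[\nabla^mG(Z_\delta)]_p\lesssim\delta^{\sigma-m}$.

All moments of $\kappa$ of positive order vanish, so Taylor's formula yields $[G(Z_\delta)-\kappa_\delta*G(Z_\delta)]_p\lesssim\delta^\sigma$. Hence $G(Z)$ is $\sigma$-regular.

*The Gaussian part.* Write $X=O+V$, where

$$O(t)=\int_0^te^{(t-r)\Delta}dW(r),\qquad V(t)=\int_0^te^{(t-r)\Delta}F(X(r))\,dr.$$

The coefficients $O_k$ are independent Gaussian processes with $\mathbb EO_k(t)^2\lesssim q_k/\mu_k$ and $\mathbb E(O_k(t)-O_k(r))^2\lesssim q_k|t-r|$. The $e_k$ are uniformly bounded, and

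$$\sum_{\pi|k|\ge1/\delta}q_k/\mu_k\lesssim\delta^{2s},\qquad\sum_{\pi|k|\ge1/\delta}q_k\lesssim\delta^{2(s-1)}.$$

So both assertions of part 1 hold for $O$.

*The drift.* The operator $(\mathrm{Id}-\kappa_\delta*)e^{r\Delta}$ annihilates $Z_{2\delta}$, and its kernel has $L^1$ norm $O(\delta r^{-1/2})$. Thus, if $F(X)$ is $\sigma$-regular, then $V$ is $(\sigma+1)$-regular. Starting from $\sigma=0$ and using composition repeatedly, we find that $V$, $X$ and $G(X)$ are $s$-regular.

For $\tau=t-r>0$,

$$V(t)-V(r)=(e^{\tau\Delta}-\mathrm{Id})V(r)+\int_r^te^{(t-\rho)\Delta}F(X(\rho))\,d\rho.$$

The integral is $\tau$ times an $s$-regular family. For the first term, apply the bound $[(e^{\tau\Delta}-\mathrm{Id})Z]_p\lesssim\sqrt\tau\,[\nabla Z]_p$ to $V(r)$ and to $V(r)-V(r)_\delta$, and use part 2. It follows that $\tau^{-1/2}(X(t)-X(r))$ is $(s-1)$-regular. The assertion for $G(X)$ follows by composition from

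$$G(X(t))-G(X(r))=(X(t)-X(r))\int_0^1G'\big(X(r)+\theta(X(t)-X(r))\big)\,d\theta.$$

*Part 3.* The Gaussian vector $O(t)-O(r)-W(t)+W(r)$ has coefficients $-\pi^2|k|^2\int_r^tO_k\,d\rho$. Its second moment in $H$ is at most $C\tau\sum_kq_k\min\{1,\mu_k\tau\}$, which is $o(\tau)$ by dominated convergence. Its higher moments are comparable because it is Gaussian.

Finally, $F$ is bounded, so $V$ is bounded in the domain of $(-\Delta)^{3/4}$. Hence $|V(t)-V(r)|\lesssim\tau^{3/4}$. □
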